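# Horizon Reduction Is Logarithmic in the Data: A Sharp Minimax Law under Approximate All-Policy Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Long backups reduce the accumulation of critic error in offline reinforcement learning (RL). We determine how much any method can gain in this way. Suppose that we observe $n$ trajectories of length $H$ from a known Markov behavior policy, and that a finite critic class approximates the Q-function of every Markov policy within $\eta$ in the sup norm. Finitely many candidate policies are covered by the data and lie within Rényi divergence $\kappa$ of the behavior policy at each state. We assume neither Bellman completeness nor a bound on the number of states.

We prove that the minimax error of evaluating the candidates is
$$(2+o(1))\,\frac{\eta\kappa H}{\log n},$$
and that the minimax regret of selecting among them is twice as large. These asymptotics hold for fixed $\kappa\ge\log 2$ and $\log H\ll\log n\ll H$, when the coverage constant tends to infinity and it, $1/\eta$ and the logarithms of the class sizes are polynomially bounded in $H$. The upper bound allows fully reactive policies, but its estimator is not computationally efficient. We also show that a learner given only independent single-step and open-loop chunk tuples can be forced to make an error of order $\eta H$ at every sample size.

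## 1 Introduction

A critic that is slightly wrong at each step can be badly wrong over a long task. Park et al. (2025) found that much larger datasets often fail to remove this problem, whereas shortening the chain of backups helps. The usual explanation counts backups: if each contributes an error $\eta$, then backups of length $h$ replace a total error $\eta H$ by $\eta H/h$.

Action chunking (Li et al., 2025a,b) obtains long backups by committing to open-loop action sequences, and so gives up feedback. Song, Park and Lee (2026) ask whether one can keep both advantages. Their Chunk-Guided Q-Learning (CGQ) pulls a single-step critic toward a chunked critic. Their analysis models backup errors as zero-mean noise and retains a term for the bias of the chunked critic. They leave open whether theirs is the best combination.

The counting argument leaves a more basic issue open as well. Without Bellman completeness, errors can multiply across backups instead of adding. Moreover, an analysis of temporal-difference (TD) learning does not limit other methods. We therefore ask:

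> *Given critics of accuracy $\eta$ and $n$ trajectories, how far can any method reduce the effective horizon, and must it give up reactive policies to do so?*

We answer this under approximate all-policy realizability, coverage of a finite candidate class, and a known behavior policy with per-step divergence at most $\kappa$ (Assumptions 1–3). There are three results.

- **Horizon reduction for reactive policies.** For every chunk length $h$, an estimator based on *guarded chunk backups* has error $2\eta\lceil H/h\rceil$ plus a statistical term. The first term involves neither coverage nor the complexity of the critic class (Theorem 1).
- **A matching limit for all methods.** On large state spaces, no estimator does better in the worst case than a chunk length of about $(\log n)/\kappa$ (Theorem 2). In the regime of Corollary 3, even the leading constants agree. Halving the error then requires squaring the sample size, to first order in the exponent.
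- **A limit for blends of chunked critics.** Independent single-step and open-loop chunk tuples, of all lengths together, give at most a constant-factor reduction of $\eta H$ in the worst case (Theorem 4).

## 2 Preliminaries

**Problem setting.** The state space is a disjoint union of finite layers $\mathcal S_1,\dots,\mathcal S_H$, with $\mathcal S_1=\{s_1\}$. The action set $\mathcal A$ is finite. An MDP $M$ specifies the law of $(r_t,s_{t+1})$ given $(s_t,a_t)$, with $r_t\in[-1,1]$. The state $s_{H+1}$ is terminal and has value zero.

Policies are Markov and may be randomized. We write $Q_M^\pi$ and $V_M^\pi$ for their value functions, $J_M(\pi)=V_M^\pi(s_1)$ for the expected return, and $d^\pi_{M,t}$ for the law of $(s_t,a_t)$. We abbreviate $f(s,\pi)=\sum_a\pi(a\mid s)f(s,a)$.

The learner observes $n$ independent trajectories of a behavior policy $\mu$. It knows $\mu$, a finite class $\Pi$ of candidate policies, a finite class $\mathcal F$ of critics with values in $[-H,H]$, and the constants below. Throughout, $0<\eta\le1/2$, $C\ge1$, $\kappa>0$ and $0<\lambda\le1$.

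**Assumption 1 (Approximate all-policy realizability).** For every Markov policy $\pi$ and every $t$, some $f\in\mathcal F$ satisfies $|f-Q_M^\pi|\le\eta$ on $\mathcal S_t\times\mathcal A$.

**Assumption 2 (Coverage).** For every $\pi\in\Pi$ and every $t$, we have $d^\pi_{M,t}\le C\,d^\mu_{M,t}$.

**Assumption 3 (Per-step divergence).** For every $\pi\in\Pi$ and every state $s$, the Rényi divergence of order $1+\lambda$ is at most $\kappa$:
$$\sum_{a:\,\pi(a\mid s)>0}\pi(a\mid s)\left(\frac{\pi(a\mid s)}{\mu(a\mid s)}\right)^{\lambda}\le e^{\lambda\kappa}.$$

Assumption 1 does not require backups of functions in $\mathcal F$ to lie near $\mathcal F$. To evaluate one policy, take $\Pi=\{\pi\}$, so that only this policy must be covered. A deterministic policy and a uniform behavior policy give $\kappa=\log|\mathcal A|$.

**Minimax risks.** A *setting* consists of the spaces and $(\mu,\Pi,\mathcal F)$, subject to Assumption 3. Given a setting, let $\mathcal M$ be the set of MDPs that satisfy Assumptions 1 and 2.

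Fix a size bound $N$. Let $\mathcal E_n$ be the infimum of all $\varepsilon$ such that every setting with $|\Pi|,|\mathcal F|\le N$ admits an estimator satisfying
$$\inf_{M\in\mathcal M}\ \Pr_M\Big(\max_{\pi\in\Pi}|\widehat J(\pi)-J_M(\pi)|\le\varepsilon\Big)\ge\frac23 .$$
Define $\mathcal R_n$ in the same way for learners that output $\widehat\pi\in\Pi$, with loss $\max_{\pi\in\Pi}J_M(\pi)-J_M(\widehat\pi)$.

## 3 Motivation: Two Obstacles to Counting Backups

This section gives intuition and is not used in the proofs.

### 3.1 Long Backups Need Many Trajectories

Importance weights turn a logged segment into a backup for a reactive policy. Each weighted step can multiply the required sample size by $e^\kappa$. This suggests a maximal chunk length of $(\log n)/\kappa$.

Coverage might seem to offer a way around this limit, since the data already contain the states that the target policy visits. Theorem 2 shows that it does not. A long action sequence can change the state in a way that is worth $2\eta$ and that no critic in the class can distinguish.

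### 3.2 Errors on Rare States Can Multiply

Suppose that two critics agree up to $O(\eta)$ outside a set of data probability $p$. An off-policy backup may give that set a much larger weight. One chunk earlier, the critics can therefore disagree on a larger set, and repeated backups can spread the disagreement to the initial state.

A backup that follows $\mu$ has no such effect, because its weights equal one. We use this by letting the policy fall back to $\mu$ wherever the two critics disagree too much. Assumption 1 still applies to the modified policy. We then prove that the fallback is rarely triggered, so that it barely changes the value being estimated.

## 4 Guarded Chunk Backups

The estimator uses pairs of critics to build tests. It keeps the MDPs whose predictions for these tests agree with the data.

### 4.1 The Estimator

**Chunks and constants.** Fix $h\in\{1,\dots,H\}$ and $\delta\in(0,1)$. There are $m=\lceil H/h\rceil$ chunks. Time $t$ lies in chunk $k(t)=\lceil t/h\rceil$, and the first time after this chunk is $b(t)=\min\{k(t)h,H\}+1$. Set
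$$\Lambda=\log\frac{4H|\Pi||\mathcal F|^{2H}}{\delta},\qquad x=\frac{e^{(h-1)\kappa}\Lambda}{n},\qquad \xi=x^{\lambda/(1+\lambda)},$$
$$K=e^{(h-1)\kappa}x^{-1/(1+\lambda)},\qquad \zeta=32H\xi,\qquad \alpha=2\sqrt{HC\zeta}.$$
The disagreement allowed in chunk $k$ is
$$\theta_k=(m-k+1)(4\eta+\alpha)-2\eta,\qquad k=1,\dots,m+1 .$$

**Guarded policy.** Take $\pi\in\Pi$ and two sequences $f,g\in\mathcal F^H$. Put $\Delta_u=f_u-g_u$ and
$$B_u=\{s\in\mathcal S_u:\Delta_u(s,\pi)>\theta_{k(u)}\}.$$
On layer $u$, the *guarded policy* $\widetilde\pi$ equals $\mu$ on $B_u$ and equals $\pi$ elsewhere.

**Guarded backup.** A backup that starts at time $t$ runs to the end of its chunk, and then continues for as long as the fallback is active. On a logged trajectory, define
$$\tau=\min\{u\ge b(t):u=H+1\text{ or }s_u\notin B_u\},$$
$$G=\sum_{u=t}^{\tau-1}r_u,\qquad W=\prod_{u=t+1}^{b(t)-1}\frac{\widetilde\pi(a_u\mid s_u)}{\mu(a_u\mid s_u)}.$$
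However long the return is, $W$ has at most $h-1$ factors.

**Tests.** Let $w=\mathbf 1\{\Delta_t(s_t,a_t)>\theta_{k(t)}-\alpha\}$ and
$$
\begin{aligned}
Y^+&=wW\Big[f_t(s_t,a_t)-\eta-G-\mathbf 1\{\tau\le H\}\big(f_\tau(s_\tau,\pi)+\eta\big)\Big],\\
Y^-&=wW\Big[-g_t(s_t,a_t)-\eta+G+\mathbf 1\{\tau\le H\}\big(g_\tau(s_\tau,\pi)-\eta\big)\Big].
\end{aligned}
$$
On the disagreement region, $Y^+$ checks whether $f$ is too high and $Y^-$ checks whether $g$ is too low. Let $\mathcal Y$ collect both tests over all $(\pi,f,g,t)$. Then $|\mathcal Y|\le2H|\Pi||\mathcal F|^{2H}$.

**Algorithm 1 (Guarded chunk estimator).**

1. For each $Y\in\mathcal Y$, compute its empirical mean $\widehat Y$, with $W$ replaced by $\min\{W,K\}$.
2. Form $\mathcal C=\{M'\in\mathcal M:|\mathbb E^\mu_{M'}Y-\widehat Y|\le\zeta/2\text{ for all }Y\in\mathcal Y\}$.
3. Let $\widehat J(\pi)$ be the midpoint of $\inf_{M'\in\mathcal C}J_{M'}(\pi)$ and $\sup_{M'\in\mathcal C}J_{M'}(\pi)$. If $\mathcal C$ is empty, use zero.
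4. Return $\widehat J$ and $\widehat\pi\in\arg\max_{\pi\in\Pi}\widehat J(\pi)$.

Steps 2 and 3 search over all admissible MDPs, so the guarantee is statistical only. The dynamics need not be learnable, and members of $\mathcal C$ may have very different transitions.

### 4.2 Theoretical Analysis

**Theorem 1 (Errors add once per chunk).** Under Assumptions 1–3, with probability at least $1-\delta$,
$$\max_{\pi\in\Pi}|\widehat J(\pi)-J_M(\pi)|\le\underbrace{2\eta\Big\lceil\frac Hh\Big\rceil}_{\text{accumulated bias}}+\underbrace{12H^2\sqrt C\left(\frac{e^{(h-1)\kappa}\Lambda}{n}\right)^{\frac{\lambda}{2(1+\lambda)}}}_{\text{statistical error}}.\tag{1}$$
In particular, let $n_0=\Lambda\,(144CH^4/\eta^2)^{(1+\lambda)/\lambda}$. If $n>n_0$ and $h=\min\{H,1+\lfloor\kappa^{-1}\log(n/n_0)\rfloor\}$, then on the same event
$$\max_{\pi\in\Pi}|\widehat J(\pi)-J_M(\pi)|\le\frac{2\eta\kappa H}{\log(n/n_0)}+3\eta.\tag{2}$$
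In both cases, the regret of $\widehat\pi$ relative to the best policy in $\Pi$ is at most twice the bound.

The candidates may respond to every new state, and (1) has no open-loop suboptimality term. If $\Pi$ contains an optimal policy, the regret is measured against the true optimum. For fixed $\lambda$, the threshold $n_0$ is polynomial in $H$, $C$, $1/\eta$ and $\Lambda$. The proof is in Appendix A.1.

## 5 Limits of Horizon Reduction

### 5.1 A Matching Lower Bound

**Theorem 2 (Every method accumulates bias).** Let $H\ge2$, $n\ge1$, $\kappa\ge\log2$ and $C>2e^\kappa$. Put
$$L=\left\lceil\frac{\log(16nH)}{\kappa}\right\rceil,\qquad v=2\eta\Big(1-\frac1H\Big)\Big(1-\frac{2e^\kappa}{C}\Big)\Big\lfloor\frac{H-1}{L}\Big\rfloor .$$
There is a setting with two actions, two open-loop candidate policies, $|\mathcal F|\le9H^4$ and $O(Hn^2)$ states per layer in which the following hold.

1. Every estimator has error at least $v$ with probability at least $7/16$ on some $M\in\mathcal M$.
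2. Every learner that selects from $\Pi$ has regret at least $2v$ with probability at least $7/16$ on some $M\in\mathcal M$.

Claim 1 also holds for $0<\kappa<\log2$, with one candidate policy.

The proof is in Appendix A.2. Combining the two theorems gives the main result.

**Corollary 3 (The minimax law).** Fix $\lambda\in(0,1]$ and $\kappa\ge\log2$. Let $H\to\infty$ and $C\to\infty$, with $N\ge9H^4$ and with $C$, $1/\eta$ and $\log N$ bounded by a polynomial in $H$. If $\log n/\log H\to\infty$ and $\log n/H\to0$, then
$$\mathcal E_n=(2+o(1))\frac{\eta\kappa H}{\log n},\qquad \mathcal R_n=(4+o(1))\frac{\eta\kappa H}{\log n}.$$
The formula for $\mathcal E_n$ holds for every fixed $\kappa>0$. If instead $C>2e^\kappa$ is fixed, the same upper bounds hold, and the lower bounds are multiplied by $1-2e^\kappa/C$.

*Proof.* Take $\delta=1/3$ in (2). Then $\log n_0=O(\log H)=o(\log n)$, and $3\eta=o(\eta H/\log n)$. In Theorem 2, $L=(1+o(1))(\log n)/\kappa$, $H/L\to\infty$ and $7/16>1/3$. ∎

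Thus the effective horizon is $\kappa H/\log n$. The lower bound uses only open-loop policies, while the upper bound allows reactive ones. At a given divergence $\kappa$, feedback therefore has no leading-order minimax cost.

### 5.2 Q&As

**Q: Can a better blend of chunked and single-step critics attain this rate?**

Not from independent samples of the tuples on which those critics are trained. Call
$$(s_t,\ a_t,\dots,a_{u-1},\ r_t,\dots,r_{u-1},\ s_u)$$
an *endpoint tuple*. It omits the states strictly between $t$ and $u$. The critic losses of single-step TD, Q-chunking and CGQ are expectations of functions of such tuples.

**Theorem 4 (Endpoint tuples do not shorten the horizon).** Let $H\ge2$ and $n\ge1$. Suppose that, for every $1\le t<u\le H+1$, the learner receives $n$ endpoint tuples, each taken from its own independent trajectory of $\mu$. Put $v'=\eta(1-1/H)\lfloor H/2\rfloor$.

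There is a setting with $\kappa=\log2$, $C=4$, $|\Pi|=2$, $|\mathcal F|\le2H^2+1$ and $O(H^5n^2)$ states per layer in which claims 1 and 2 of Theorem 2 hold with $v'$ in place of $v$. In each hard instance, $\Pi$ contains an optimal policy.

The proof is in Appendix A.3. With whole trajectories, (2) applies to the same setting, so the improvement comes from the states inside a chunk. Independence matters here: the theorem does not cover a learner that reassembles overlapping tuples into trajectories.

**Q: Can $\kappa$ be a bound on the Kullback–Leibler divergence?**

Yes, if the ratios $\rho=\pi/\mu$ are bounded by a constant $\bar\rho$. Suppose that the KL divergence is at most $\kappa_0$ at every state. We have $e^y\le1+y+\frac12y^2\max\{1,e^y\}$, and $\rho\log^2\rho$ is bounded on $[0,\bar\rho]$. Hence
$$\mathbb E_{a\sim\pi}\,\rho^\lambda\le1+\lambda\kappa_0+c\lambda^2,$$
where $c$ depends only on $\bar\rho$. Assumption 3 holds with $\kappa=\kappa_0+c\lambda$. Since $\lambda$ can be arbitrarily small, the upper bounds in Corollary 3 hold with $\kappa_0$. The hard instances have deterministic candidates, for which the two divergences coincide.

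**Q: Why compare with a policy class?**

Without one, a regret of order $\eta H$ is unavoidable at every sample size. At steps $2,\dots,H$, draw the state uniformly from $S$ states, regardless of the action. Give each state an independent random sign $z$, and let action $a\in\{\pm1\}$ have mean reward $\eta za$. On each layer, every Q-function is within $\eta$ of a constant, and the optimal return is $\eta(H-1)$. The data are independent of the signs of unseen states. Any learned policy therefore has expected return at most $\eta(H-1)n/S$, which is negligible for large $S$.

## 6 Related Work

**Horizon reduction and action chunking.** The bias–variance trade-off of multi-step TD is classical (Kearns and Singh, 2000), as are multi-step importance corrections (Precup et al., 2000). Li et al. (2025b) bound the bias of chunked critics through an open-loop consistency condition. Song et al. (2026), Gireesh et al. (2026) and Xu et al. (2026) combine backups of different lengths and analyze the resulting updates. These analyses concern particular methods, whereas Corollary 3 concerns all estimators and accounts for the sample cost of long backups.

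**Offline RL without completeness.** All-policy realizability and coverage do not suffice for general transition data (Foster et al., 2022). Trajectories do not suffice when only the target policy's value is realizable (Jia et al., 2024).

For linear all-policy realizability, Weisz et al. (2023) introduced the skipping of states at which actions matter little. Tkachuk et al. (2024, 2025) used stopped behavior returns to obtain polynomial offline guarantees, and Zheng (2026) gave a computationally efficient algorithm. Our stopped returns build on this work. Our stopping rule depends instead on the disagreement between two critics.

To find an $\varepsilon$-optimal policy in dimension $d$, Tkachuk et al. (2024) require $\eta=\widetilde O(\varepsilon^2/(C^2H^5d^2))$. The bias in (1) is linear in $\eta$, holds for arbitrary finite classes, and has no coverage or dimension factor. In exchange, we assume that $\mu$ is known, compare with $\Pi$, and have a slower statistical term.

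**Misspecification and importance sampling.** Amortila et al. (2023) study optimal approximation factors for linear off-policy evaluation from transitions. Pairwise comparison of critics appears in Xie and Jiang (2021). Testing only where two candidates differ by more than the misspecification level appears in Amortila et al. (2024). Our confidence set follows the minimum-distance method of Yatracos (1985), with the truncated weights of Ionides (2008).

Chatterjee and Diaconis (2018) relate the sample size of importance sampling to the exponential of a divergence. Hu and Wager (2023) show that weighting a window of logarithmic length is rate-optimal in partially observed processes under a mixing assumption. Our lower bounds hide latent labels in a large state space, a device used by Foster et al. (2022) and Jia et al. (2024).

## 7 Closing Remarks

Under Assumptions 1–3, and in the regime of Corollary 3, the unavoidable evaluation error is $2\eta$ for every $\log n$ nats of accumulated divergence from the behavior policy. Guarded chunk backups attain this rate for reactive policies without Bellman completeness. Learners limited to independent endpoint tuples cannot.

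The result has several limitations. It is a worst-case statement, and structured tasks may permit much longer chunks. It measures approximation in the sup norm, requires a known behavior policy, and assumes that every candidate is covered. The estimator is also not a practical training procedure. Whether an efficient algorithm attains the same law remains open.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Lemma A.1.** With probability at least $1-\delta$, the true MDP belongs to $\mathcal C$.

*Proof.* Each test has the form $Y=WU$ with $|U|\le3H+2\eta\le5H$. At every state, $\widetilde\pi$ equals either $\pi$ or $\mu$. Assumption 3 and successive conditioning therefore give
$$\mathbb E\,W^{1+\lambda}\le A:=e^{\lambda(h-1)\kappa}.$$
By the definition of $K$,
$$AK^{-\lambda}=\xi,\qquad K\Lambda/n=\xi .$$

Let $\overline Y=\min\{W,K\}\,U$. Since $(W-K)_+\le W^{1+\lambda}K^{-\lambda}$,
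$$|\mathbb E Y-\mathbb E\overline Y|\le5H\xi .$$
Also $|\overline Y|\le5HK$. Since $\lambda\le1$, we have $\mathbb E\overline Y^2\le25H^2K^{1-\lambda}A$. Bernstein's inequality shows that, with probability at least $1-2e^{-\Lambda}$,
$$|\widehat Y-\mathbb E\overline Y|\le5H\sqrt{\frac{2K^{1-\lambda}A\Lambda}{n}}+\frac{10HK\Lambda}{3n}=5H\Big(\sqrt2+\frac23\Big)\xi .$$
The two errors sum to at most $16H\xi=\zeta/2$. A union bound finishes the proof, because $2|\mathcal Y|e^{-\Lambda}\le\delta$. ∎

The next lemma is deterministic and contains the main argument.

**Lemma A.2.** Let $M,M'\in\mathcal M$ satisfy $|\mathbb E^\mu_MY-\mathbb E^\mu_{M'}Y|\le\zeta$ for all $Y\in\mathcal Y$. Then, for every $\pi\in\Pi$,
$$J_M(\pi)-J_{M'}(\pi)\le m(4\eta+\alpha)+\frac{4H^2C\zeta}{\alpha}.$$

*Proof.* **Step 1: choose the two critics.** We construct $f$, $g$ and $\widetilde\pi$ backward in time. Suppose that $\widetilde\pi$ is defined on the layers after $t$. This determines $Q_M^{\widetilde\pi}$ and $Q_{M'}^{\widetilde\pi}$ on layer $t$, whatever the policy does on the remaining layers. By Assumption 1, choose $f_t,g_t\in\mathcal F$ such that
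$$|f_t-Q_M^{\widetilde\pi}|\le\eta,\qquad|g_t-Q_{M'}^{\widetilde\pi}|\le\eta\qquad\text{on }\mathcal S_t\times\mathcal A.\tag{3}$$
These functions determine $B_t$, and hence $\widetilde\pi$ on layer $t$. At the end, $\widetilde\pi$ is the guarded policy of $(\pi,f,g)$, and (3) holds on every layer.

**Step 2: each critic passes its own test.** Fix $t$, write $k=k(t)$, and consider the tests indexed by $(\pi,f,g,t)$.

The weight $W$ changes the actions at times $t+1,\dots,b(t)-1$ from $\mu$ to $\widetilde\pi$. At times $b(t),\dots,\tau-1$, the two policies already agree on the visited states. The time $\tau$ is a bounded stopping time determined by the states. Thus, in either MDP,
$$\mathbb E^\mu[W\mid s_t,a_t]=1,\qquad\mathbb E^\mu\big[W\big(G+V^{\widetilde\pi}(s_\tau)\big)\,\big|\,s_t,a_t\big]=Q^{\widetilde\pi}(s_t,a_t).\tag{4}$$
If $\tau\le H$, then $s_\tau\notin B_\tau$, so $V^{\widetilde\pi}(s_\tau)=Q^{\widetilde\pi}(s_\tau,\pi)$. By (3),
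$$Y^+\le wW\big[Q_M^{\widetilde\pi}(s_t,a_t)-G-V_M^{\widetilde\pi}(s_\tau)\big],$$
$$Y^-\le wW\big[-Q_{M'}^{\widetilde\pi}(s_t,a_t)+G+V_{M'}^{\widetilde\pi}(s_\tau)\big].$$
Since $w$ depends only on $(s_t,a_t)$, equation (4) gives $\mathbb E_M^\mu Y^+\le0$ and $\mathbb E_{M'}^\mu Y^-\le0$. The hypothesis of the lemma then implies
$$\mathbb E^\mu[Y^++Y^-]\le\zeta\qquad\text{in both }M\text{ and }M'.\tag{5}$$

**Step 3: large disagreements are rare.** The rewards cancel when the tests are added:
$$Y^++Y^-=wW\Big[\Delta_t(s_t,a_t)-2\eta-\mathbf 1\{\tau\le H\}\big(\Delta_\tau(s_\tau,\pi)+2\eta\big)\Big].$$
If $\tau\le H$, then $\tau$ lies in a later chunk than $t$ and $s_\tau\notin B_\tau$. Hence
$$\Delta_\tau(s_\tau,\pi)\le\theta_{k(\tau)}\le\theta_{k+1}.$$
We also have $\theta_{k+1}+2\eta\ge0$ and $\theta_{k+1}+4\eta=\theta_k-\alpha$. On every trajectory, therefore,
$$Y^++Y^-\ge wW\big[\Delta_t(s_t,a_t)-\theta_k+\alpha\big]=W\big(\Delta_t(s_t,a_t)-\theta_k+\alpha\big)_+ .$$
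By (4) and (5),
$$\mathbb E^\mu\big(\Delta_t(s_t,a_t)-\theta_k+\alpha\big)_+\le\zeta\qquad\text{in both MDPs}.\tag{6}$$
This bound does not use the corresponding bounds at later times. That is why errors on rare states do not compound.

**Step 4: the guard barely changes the policy's value.** If $s\in B_t$, Jensen's inequality gives
$$\mathbb E_{a\sim\pi(\cdot\mid s)}\big(\Delta_t(s,a)-\theta_k+\alpha\big)_+\ge\alpha .$$
By Assumption 2 and (6), $\Pr^\pi(s_t\in B_t)\le C\zeta/\alpha$ in both MDPs.

Couple $\pi$ and $\widetilde\pi$ until the first visit to one of the sets $B_t$. Returns lie in $[-H,H]$, so in both MDPs
$$|J(\pi)-J(\widetilde\pi)|\le2H\sum_{t=1}^H\Pr{}^{\pi}(s_t\in B_t)\le\frac{2H^2C\zeta}{\alpha}.\tag{7}$$

**Step 5: conclude.** If $C\zeta/\alpha\ge1$, the lemma follows from $|J|\le H$. Otherwise $\Pr^\pi(s_1\in B_1)<1$, so $s_1\notin B_1$. By (3),
$$J_M(\widetilde\pi)-J_{M'}(\widetilde\pi)\le\Delta_1(s_1,\pi)+2\eta\le\theta_1+2\eta=m(4\eta+\alpha).$$
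Applying (7) in each MDP proves the lemma. ∎

*Proof of Theorem 1.* Any two members of $\mathcal C$ satisfy the hypothesis of Lemma A.2, in either order. Since $m\le H$ and $\alpha=2\sqrt{HC\zeta}$, the set $\{J_{M'}(\pi):M'\in\mathcal C\}$ has diameter at most
$$4\eta m+4H\sqrt{HC\zeta}=4\eta m+4\sqrt{32}\,H^2\sqrt{C\xi}\le4\eta m+24H^2\sqrt{C\xi}.$$
On the event of Lemma A.1, this set contains the true value. Its midpoint therefore satisfies (1).

For the stated choice of $h$, we have $x\le\Lambda/n_0$. Thus $\xi\le\eta^2/(144CH^4)$, and the statistical term is at most $\eta$. Either $h=H$ or $h>\kappa^{-1}\log(n/n_0)$. In both cases,
$$\lceil H/h\rceil\le1+\frac{\kappa H}{\log(n/n_0)},$$
which gives (2). Finally, maximizing an estimate with uniform error $\varepsilon$ has regret at most $2\varepsilon$. ∎

### A.2 Proof of Theorem 2

We first show that a large state space can hide a binary label. For even $S$, call a binary labeling of $[S]$ *balanced* if each label is used $S/2$ times.

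**Lemma A.3.** Let a random record $\Omega$ specify, for each of at most $H$ layers, a list of binary labels. Suppose that the list lengths are deterministic and at most $n'$. Independently of $\Omega$, draw an independent uniform balanced labeling $\psi_t$ of $[S]$ for each layer. For each label $z$ in layer $t$, independently draw a uniform index from $\psi_t^{-1}(z)$.

Then the joint law of $\Omega$ and the indices is within total variation distance $Hn'^2/S$ of $\operatorname{law}(\Omega)\otimes\mathsf U$, where $\mathsf U$ depends only on $S$ and the list lengths.

*Proof.* Condition on $\Omega$. Two indices in one layer coincide with probability at most $2/S$, so that layer contains a repetition with probability at most $n'^2/S$. After averaging over $\psi_t$, the law of its indices is invariant under permutations of $[S]$. Conditional on having no repetition, the list is therefore uniform among lists of distinct indices. The layers are conditionally independent, so we may take $\mathsf U$ to be the product of these uniform laws. ∎

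*Proof of Theorem 2.* Set
$$q=e^{-\kappa},\qquad p=\frac{2e^\kappa}{C},\qquad\eta_0=\eta\Big(1-\frac1H\Big),\qquad S=32Hn^2 .$$
An instance is indexed by a sign $\sigma\in\{\pm1\}$ and balanced labelings $\psi_t:[S]\to\{0,1\}$.

**Construction.** The actions are $0$ and $1$. At $s_1$, action $1$ selects lane $\ell=+1$ and action $0$ selects lane $\ell=-1$. Every later state records the lane. The remaining steps form $\lfloor(H-1)/L\rfloor$ blocks of length $L$. Any leftover steps have zero reward and one state per lane.

Each block begins at a single entry state for its lane. Within the block, a bit $z$ is updated after every action:

- Action $0$ replaces $z$ by a fresh $\operatorname{Bernoulli}(p)$ draw.
- Action $1$ sets $z=1$ at the first step of the block, and leaves $z$ unchanged at later steps.

At steps $2,\dots,L$ of a block, the state is $(\ell,i)$, where $i$ is drawn uniformly from $\psi_t^{-1}(z)$. The state determines $z$, so this is an MDP.

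Only the last step of a block gives a nonzero reward. This reward lies in $\{\pm1\}$ and has conditional mean
$$2\eta_0\,\sigma\ell\,(z_{\mathrm{end}}-p),$$
where $z_{\mathrm{end}}$ is the bit after the last update. The mean lies in $[-1,1]$ because $\eta\le1/2$.

The behavior policy is uniform at $s_1$. At every other state, it plays $1$ with probability $q$. The candidate $\pi_\pm$ selects lane $\pm1$ and then always plays $1$. Hence
$$J(\pi_\pm)=\pm\sigma v .$$

**Divergence and coverage.** The candidates are deterministic, and $\mu$ gives each of their actions probability at least $q$. Thus Assumption 3 holds for every $\lambda$.

Under $\mu$, the bit at an interior step equals $1$ with probability at least $p$. Each pair $((\ell,i),1)$ with $\psi_t(i)=1$ therefore has behavior probability at least $\frac12pq\cdot\frac2S$. A candidate visits only such pairs at these steps, each with probability at most $2/S$. The ratio is at most $2/(pq)=C$. At all other steps, it is at most $2/q\le C$. This proves Assumption 2.

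**Realizability.** Fix a Markov policy, a lane and a time within a block. The state reached after the block does not depend on the current state or action within that lane. Consequently,
$$Q^\pi(s,a)=c+2\eta_0\,\sigma\ell\,\big(\mathbb E^\pi[z_{\mathrm{end}}\mid s,a]-p\big)$$
for a constant $c$. These values lie in an interval of length $2\eta_0$ whose midpoint has absolute value at most $2\eta H$.

Let $\mathcal F$ consist of the functions that depend only on the lane and take values in
$$\Gamma=\{2\eta j/H:j\in\mathbb Z,\ |j|\le H^2\}.$$
At $s_1$, the lane means the one selected by the action. Rounding each midpoint to $\Gamma$ gives an error of at most $\eta_0+\eta/H=\eta$. At $s_1$ and at leftover steps, the Q-values depend only on the lane, so rounding suffices there too. Thus Assumption 1 holds, and $|\mathcal F|\le(2H^2+1)^2\le9H^4$.

**Ind.istinguishability.** Draw $\sigma$ and the labelings uniformly and independently. Let $\nu_\sigma$ be the law of all actions and rewards in the dataset, given $\sigma$. The actions have the same law for both signs.

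Condition on the actions. If a block contains an action $0$, its final bit is $\operatorname{Bernoulli}(p)$, so its reward is a fair sign. These rewards are independent across blocks and trajectories. The laws $\nu_+$ and $\nu_-$ can therefore differ only when some block consists entirely of ones. It follows that
$$\operatorname{TV}(\nu_+,\nu_-)\le nHq^L\le\frac1{16}.$$

Given $\sigma$, the record of actions, bits and rewards is independent of the labelings. Lemma A.3 shows that the law of the full dataset is within $1/32$ of $\nu_\sigma\otimes\mathsf U$. The two dataset laws are thus within $1/8$ of each other. Every procedure misidentifies $\sigma$ with probability at least $\frac12(1-\frac18)=\frac7{16}$.

The theorem is trivial if $v=0$. Otherwise, an estimate of $J(\pi_+)$ with error less than $v$ identifies $\sigma$. So does selecting the better candidate, while selecting the other has regret $2v$. Both claims hold on average over the instances, and hence each holds for some instance.

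If $\kappa<\log2$, set $\mu(1\mid s_1)=1$ and $\Pi=\{\pi_+\}$. Assumptions 1–3 and the argument for claim 1 remain valid. ∎

### A.3 Proof of Theorem 4

Use $\eta_0$ and $\Gamma$ from the previous proof. There are at most $n'=nH^2$ tuples. Set $S=16Hn'^2$. An instance is indexed by $\sigma\in\{\pm1\}$ and balanced labelings $\psi_t:[S]\to\{\pm1\}$.

**Construction.** The actions are $\pm1$, and $\mu$ is uniform. For $j=1,\dots,\lfloor H/2\rfloor$, block $j$ has two steps.

At time $2j-1$, the state is a visible sign $x_j$. We set $x_1=1$ and draw the later signs independently and uniformly. This step has reward zero.

At time $2j$, the state is $(y_j,i)$. Here $y_j$ is a fresh visible fair sign, and $i$ is uniform on $\psi_{2j}^{-1}(z_j)$, where
$$z_j=x_ja_{2j-1}.$$
The reward lies in $\{\pm1\}$ and has mean $\eta_0\sigma z_jy_ja_{2j}$. If $H$ is odd, the last step has a single state and zero reward.

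The candidate $\pi_\pm$ plays $x_j$ at the first step of each block and $\pm y_j$ at the second. Thus $J(\pi_\pm)=\pm\sigma v'$. The better candidate earns the largest possible mean reward in every block, so it is optimal.

**Assumptions.** Assumption 3 holds with $\kappa=\log2$. The state density ratio and the action ratio are each at most $2$, so Assumption 2 holds with $C=4$.

Each later block starts from a fresh sign. On a given layer, every Markov policy's Q-function is therefore a constant plus the expected reward of the current block. The latter lies in $[-\eta_0,\eta_0]$. Hence the constant functions with values in $\Gamma$ satisfy Assumption 1.

**Indistinguishability.** Consider a tuple from time $t$ to time $u$, and first ignore the indices $i$. If the tuple contains the reward of block $j$, then $t\le2j<u$. There are two cases.

- If $t<2j$, the state at time $2j$ is omitted, so the fair sign $y_j$ is unobserved.
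- If $t=2j$, the fair sign $a_{2j-1}$ is unobserved.

In either case, the mean $\eta_0\sigma x_ja_{2j-1}y_ja_{2j}$ contains an unobserved fair sign that is independent of all the other signs and actions. Different blocks have different such signs. Given the displayed signs and actions, the block rewards in the tuple are therefore independent fair signs. Without the indices, the law of the tuple does not depend on $\sigma$. Since the tuples are independent, the same holds for the dataset.

Now draw $\sigma$ and the labelings uniformly and independently, and restore the indices. Each tuple displays at most one index in each layer. By Lemma A.3, the dataset laws for the two values of $\sigma$ are within $2Hn'^2/S=1/8$ of each other. The testing argument at the end of Appendix A.2 gives both claims with $v'$ in place of $v$. ∎
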